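\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\ow}{\overline{w}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oz}{\overline{z}}
\newcommand{\oL}{\overline{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof that SMART Converges\\ for Fully Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Aravkin and Davis for SMART, a variance-reduced stochastic proximal-gradient method with nonconvex losses and nonconvex regularizers. The proof rests on one descent inequality and one application of the triangle inequality in $L^2$. It needs no Lyapunov function and no supermartingale theorem, and it allows longer steps. With a weighted norm, the same argument gives the linear rate under an error bound. The original statement needs two corrections: one conditional expectation must be a total expectation, and one coefficient must shrink, by a factor smaller than two. A two-point example shows that neither correction can be avoided.
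\end{abstract}

\section{Introduction}

A trimmed estimator fits a model to the $h$ best explained of $n$ observations and discards the rest~\cite{Rou}. Attaching a weight $w_i$ to each loss $f_i$ turns this task into an instance of
\begin{equation}\label{eq:problem}
\mathop{\mathrm{minimize}}_{w\in\RR^n,\;x\in\cH}\quad F(w,x):=\frac1n\sum_{i=1}^n w_if_i(x)+r_1(w)+r_2(x),
\end{equation}
in which $r_1$ constrains the weights and $r_2$ regularizes the model. Aravkin and Davis~\cite{AD} proposed the SMART algorithm for~\eqref{eq:problem}. Their main theorem~\cite[Theorem~1]{AD} says that
\begin{quote}
with no convexity in $f_i$, $r_1$, or $r_2$, the objective values converge, limit points are stationary, and the mean squared stationarity residual is $O(1/T)$.
\end{quote}

The proof in~\cite{AD} uses five lemmas and the supermartingale convergence theorem. Most of the work goes into two tasks. The first is to build a Lyapunov function whose $n$ coefficients balance $n+1$ parameters introduced by Young's inequality. The second is to control the discontinuous functions $r_1$ and $r_2$ along subsequences, which is done by tracing each block back to its last update.

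Later analyses treat neighboring algorithms. The closest that we know is by Driggs et al.~\cite[Theorem~3.1]{SPRING}, who prove a rate for a stochastic alternating method with general variance-reduced estimators. They also use Young's inequality and a Lyapunov function, and they verify a separate recursion for each estimator. Xu, Jin, and Yang~\cite{XJY} allow a nonconvex regularizer and obtain a rate for the SARAH/SPIDER estimator by summing its errors over epochs of fixed length, which SMART does not have. The simplified analysis of Li and Li~\cite{LL} requires a convex regularizer, and that of Zhu, Heath, and Mitra~\cite{ZHM} requires a smooth objective. Here we prove all three parts of the theorem and dispense with both tasks.

\subsection{Contributions}

\paragraph{A Norm in Place of a Lyapunov Function.}
We measure sequences in the $L^2$ norm over both time and randomness. The triangle inequality then bounds the gradient errors by an explicit constant $\sigma$ times the steps, with no parameter to tune. This also explains the square roots in the stepsize rule of~\cite{AD}.

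\paragraph{Gaps in Place of Steplengths.}
Our descent inequality retains the whole decrease of the proximal model, not just its lower bound by a squared steplength. These gaps are summable, so the convergence of the objective at the auxiliary points can be read off from one identity.

\paragraph{A Corrected Statement.}
As printed, \cite[Theorem~1]{AD} is false in two details, which we identify in Section~\ref{sec:sublinear} and refute in Section~\ref{sec:example}. We prove everything else as stated, for a larger range of parameters. Our corrected coefficient is larger than the one that the computation in~\cite{AD} supports.

\paragraph{Borrowed Ideas.}
The comparison with an exact proximal step and the minibatch variance bound come from~\cite{Reddi,AD}, and the shortened comparison step is from~\cite{AD}. That the gradient error is uncorrelated with the exact step is used for convex regularizers in~\cite{XZ,GLZ}. Absorbing accumulated errors into accumulated steps appears in~\cite{XJY}. Doing so through norms of sequences is a small-gain argument~\cite{Zames}, used with geometric weights for distributed optimization in~\cite{NOS}. Model decrease serves as a measure of progress in~\cite{KNS}. Passing to the limit in the proximal inequality is standard; see~\cite{KY} for recent stationarity results in the deterministic case. Our contribution is the combination, and in particular the proofs of Lemma~\ref{lem:error} and of the convergence of objective values.

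\paragraph{Organization.}
Section~\ref{sec:algorithm} recalls the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:example} gives the example. The main proof is in Appendix~\ref{app:main}, and Appendix~\ref{app:linear} adapts it to linear rates.

\subsection{Notation}

We keep the hypotheses of~\cite{AD}. The space $\cH$ is Euclidean and finite dimensional, and each $f_i:\cH\to\RR$ has an $L$-Lipschitz gradient, where $L>0$. The functions $r_1$ and $r_2$ are proper and lower semicontinuous, there are $B_i>0$ with $|w_i|\le B_i$ on $\dom(r_1)$, and $F$ has a finite minimum $F^\ast$. For $w\in\dom(r_1)$, the gradient of $n^{-1}\sum_iw_if_i$ is therefore Lipschitz with constant
\[
\oL:=\frac Ln\sum_{i=1}^nB_i .
\]

For $r\in\{r_1,r_2\}$, we write $\prox_{sr}(a)$ for a fixed selection from the minimizers of $r+\frac1{2s}\|\cdot-a\|^2$. All stepsizes are assumed small enough for minimizers to exist. By definition, the point $a^+=\prox_{sr}(a-sv)$ satisfies
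\begin{equation}\label{eq:prox}
r(a^+)+\frac1{2s}\|a^+-a\|^2\le r(z)+\dotp{v,z-a^+}+\frac1{2s}\|z-a\|^2\qquad\text{for all }z.
\end{equation}

A point $\hat z$ is \emph{stationary} if $0$ belongs to the limiting subdifferential of $F$ at $\hat z$. By~\cite[Definition~8.3]{RW}, this is the case whenever $F(\hat z)$ is finite and $F(z)\ge F(\hat z)+o(\|z-\hat z\|)$.

\section{Algorithm}\label{sec:algorithm}

SMART combines the block updates of PALM~\cite{PALM} with the gradient estimators of SAGA~\cite{SAGA} and ProxSVRG~\cite{XZ}. Fix stepsizes $\gamma,\tau>0$ and a point $(w^0,x^0)\in\dom(r_1)\times\dom(r_2)$, and initialize the dual variables by $y_i^0=w_i^0\nabla f_i(x^0)$.

\paragraph{Sampling.}
Iteration $k$ draws a list $I_k$ of $b$ independent uniform indices from $\{1,\dots,n\}$, a block $j_k\in\{1,2\}$, and a set $D_k\subseteq\{1,\dots,n\}$. The block $j_k$ is independent of $I_k$ and independent of $D_k$, while $I_k$ and $D_k$ may depend on each other. The probabilities
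\[
q=P(j_k=1)>0,\qquad q'=P(j_k=2)>0,\qquad \rho_i=P(i\in D_k)
\]
do not depend on $k$.

\paragraph{Updates.}
The partial gradient in $x$ and its estimator are
\[
g^k=\frac1n\sum_{i=1}^nw_i^k\nabla f_i(x^k),\qquad
v^k=\frac1b\sum_{i\in I_k}\bigl(w_i^k\nabla f_i(x^k)-y_i^k\bigr)+\frac1n\sum_{i=1}^ny_i^k .
\]
The algorithm makes the following assignments and leaves all other variables unchanged:
\begin{align*}
j_k=1:&\quad w^{k+1}=\prox_{\tau r_1}\Bigl(w^k-\frac\tau n\bigl(f_i(x^k)\bigr)_{i=1}^n\Bigr), & y_i^{k+1}&=w_i^{k+1}\nabla f_i(x^k)\ \text{ for all }i;\\
j_k=2:&\quad x^{k+1}=\prox_{\gamma r_2}\bigl(x^k-\gamma v^k\bigr), & y_i^{k+1}&=w_i^{k}\nabla f_i(x^k)\ \text{ for }i\in D_k.
\end{align*}
Thus the $i$th dual variable is not refreshed with probability
\[
p_i:=P(j_k=2,\ i\notin D_k)=q'(1-\rho_i)<1 .
\]

\section{Convergence Theory}\label{sec:theory}

\subsection{Sublinear Rates}\label{sec:sublinear}

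\paragraph{Measuring Stationarity.}
Fix $\eta>1$. Following~\cite{AD}, we use the auxiliary points
\[
\ow^{k+1}=\prox_{\tau r_1}\Bigl(w^k-\frac\tau n\bigl(f_i(x^k)\bigr)_{i=1}^n\Bigr),\qquad
\ox^{k+1}=\prox_{(\gamma/\eta)r_2}\Bigl(x^k-\frac\gamma\eta g^k\Bigr)
\]
and the residuals
\[
R_w^k=\Bigl\|\frac1\tau(w^k-\ow^{k+1})\Bigr\|^2,\qquad R_x^k=\Bigl\|\frac\eta\gamma(x^k-\ox^{k+1})\Bigr\|^2 .
\]

\paragraph{Independence.}
As usual, each sample must be independent of the past.\footnote{In \cite[Assumption~1]{AD} only $(w^t,x^t)$ are listed in the history, but the proofs there also treat $y^k$ as $\cF_k$-measurable. We make this explicit.}

\begin{assumption}\label{ass:indep}
The triple $(I_k,j_k,D_k)$ is independent of the $\sigma$-algebra $\cF_k$ generated by $\{(w^t,x^t,y^t)\}_{t\le k}$.
\end{assumption}

The sampling scheme enters the stepsize rule through the constant
\[
\sigma:=L\sqrt{\frac{q'}{bn}\sum_{i=1}^n\frac{B_i^2}{(1-\sqrt{p_i})^2}}\,.
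\]

\begin{theorem}[Convergence of SMART]\label{thm:main}
Let Assumption~\ref{ass:indep} hold, let $\eta>1$, and suppose that $\gamma(\oL+2\sigma)<1$. Set $\lambda=1-1/\eta$ and
\[
Y_k=\lambda\,\frac{q'\gamma}{2\eta}R_x^k+\frac{q\tau}2R_w^k .
\]
\begin{enumerate}
\item \textbf{Objective Decrease.} The values $F(w^k,x^k)$ converge almost surely, and for every $k\in\NN$,
\[
\EE\bigl[F(w^{k+1},x^{k+1})\bigr]\le F(w^0,x^0)-\sum_{t=0}^k\EE[Y_t].
\]
\item \textbf{Stationary Limit Points.} Almost surely, every limit point of $\{(\ow^k,\ox^k)\}$ is stationary for $F$. If $\{(w^k,x^k)\}$ is almost surely bounded, then $F(\ow^{k+1},\ox^{k+1})$ converges almost surely to the limit in Part~1.
\item \textbf{Convergence Rate.} If $t_0$ is uniform on $\{0,\dots,T\}$ and independent of the iterates, then
\[
\EE[Y_{t_0}]\le\frac{F(w^0,x^0)-F^\ast}{T+1}.
\]
\end{enumerate}
When $r_2$ is convex, the same conclusions hold with $\lambda=1$.
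\end{theorem}

\paragraph{Comparison with the Original Statement.}
For $\epsilon_0\in(0,1)$ put $K=\sigma\sqrt{(1+\epsilon_0)/2}$. The parameters of \cite[Theorem~1]{AD} are
\begin{equation}\label{eq:original}
\gamma\le\frac1{\oL+4K},\qquad \eta=2+4\gamma(K+4\oL).
\end{equation}
Since $4K>2\sigma$ and $\eta>2$, Theorem~\ref{thm:main} covers all of them, with $\lambda>1/2$. The two corrections are as follows.
\begin{enumerate}
\item[(a)] In~\cite{AD}, Part~1 reads $\EE[F(w^{k+1},x^{k+1})\mid\cF_k]\le F(w^0,x^0)-\sum_{t\le k}Y_t$. This is false for every $\lambda>0$, so we take total expectations.
\item[(b)] In~\cite{AD}, Parts~1 and~3 have $\lambda=1$ for all $r_2$. This is false for nonconvex $r_2$. The identity that closes the proof of the supermartingale inequality in \cite[Appendix~A]{AD} is off by a factor of two. The estimates that precede it give $\lambda=1-(1+2\gamma K+2\gamma\oL)/\eta$, which is smaller than our value.
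\end{enumerate}

The complexity bound of~\cite{AD} is unaffected, as we check in Appendix~\ref{app:cor}.

\begin{corollary}[SAGA and SVRG Variants]\label{cor:complexity}
Let $n\ge2$, $b=\lceil n^{2/3}\rceil$, and $B=\max_iB_i$. Suppose either that $D_k=I_k$ and $q'=1-1/n$, or that $D_k=\emptyset$ and $q'=(1-1/n)^b$. With $\eta=2$, $\gamma=1/(10LB)$, and $\tau=q'\gamma/(2q)$, SMART reaches $\EE[R_x^{t_0}+R_w^{t_0}]\le\varepsilon$ using $O(n+n^{2/3}/\varepsilon)$ gradient evaluations in expectation.
\end{corollary}

\subsection{Linear Rates}

\paragraph{The Error Bound.}
We need the global error bound of \cite[Section~3.2]{AD} only at the iterates: for some $\mu>0$ and all $k\in\NN$,
\begin{equation}\label{eq:eb}
\mu\bigl[F(w^k,x^k)-F^\ast\bigr]\le R_x^k+R_w^k .
\end{equation}
For $\delta>\max_ip_i$, define $\sigma_\delta$ like $\sigma$, with $\sqrt\delta-\sqrt{p_i}$ in place of $1-\sqrt{p_i}$.

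\begin{theorem}[Linear Convergence of SMART]\label{thm:linear}
Let Assumption~\ref{ass:indep} and~\eqref{eq:eb} hold, and let $\eta$ and $\lambda$ be as in Theorem~\ref{thm:main}. Put $m=\mu\min\{\lambda q'\gamma/(2\eta),\,q\tau/2\}$. If $\delta>\max_ip_i$, $\delta\ge1-m$, and $\gamma(\oL+2\sigma_\delta)\le1$, then for every $k\in\NN$,
\[
\EE\bigl[F(w^k,x^k)-F^\ast\bigr]\le\delta^k\bigl[F(w^0,x^0)-F^\ast\bigr].
\]
\end{theorem}

This contains \cite[Theorem~2]{AD}, subject to correction~(b). That theorem requires $p_i>0$ and uses $\gamma=1/(\oL+4K')$, where $K'$ is $K$ with $p_i^{1/4}-\sqrt{p_i}$ in place of $1-\sqrt{p_i}$. Its rate is $\delta=\max\{1-m,\max_i\sqrt{p_i}\}$. Since $\sqrt\delta\ge p_i^{1/4}$, we have $2\sigma_\delta\le4K'$, so Theorem~\ref{thm:linear} applies.

\section{A Two-Point Example}\label{sec:example}

\paragraph{Formulation.}
Let $\cH=\RR$, and let $r_1$ and $r_2$ be the indicator functions of $\{(1,\dots,1)\}$ and $\{0,1\}$. Take $B_i=1$, $x^0=0$, and $D_k=\emptyset$. Fix any $\gamma<1/L$ and $\eta>1$, for instance those in~\eqref{eq:original}, and set
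\[
f_i(x)=f(x)=\frac L2x^2-cx,\qquad\text{where }c>\frac\eta{2\gamma}.
\]
The dual variables all coincide, so $v^k=f'(x^k)$. For $x\in\{0,1\}$ and $s\in\{\gamma/\eta,\gamma\}$ we have $x-sf'(x)=(1-sL)x+sc>1/2$. Hence $\ox^{k+1}=1$ always, and every update of $x$ lands at $1$. The event $\{x^k=0\}$ is thus $\{j_0=\dots=j_{k-1}=1\}$, which has probability $q^k$. With $\Delta=c-L/2>0$ we obtain
\[
\EE\bigl[F(w^k,x^k)-F^\ast\bigr]=q^k\Delta,\qquad
Y_k=\frac{\lambda q'\eta}{2\gamma}\mathbf 1_{\{x^k=0\}},\qquad
\sum_{t=0}^k\EE[Y_t]=\frac{\lambda\eta}{2\gamma}(1-q^{k+1}).
\]

\paragraph{Correction (a).}
On the event $\{x^k=0\}$, the sum $\sum_{t\le k}Y_t$ equals $(k+1)\lambda q'\eta/(2\gamma)$, which exceeds $\Delta$ for large $k$. The conditional form of Part~1 would then put a conditional expectation of $F$ below $F^\ast$ with positive probability.

\paragraph{Correction (b).}
Let $\lambda>1-\gamma L/\eta$; this includes $\lambda=1$. Taking $c$ close to $\eta/(2\gamma)$ makes $\Delta<\lambda\eta/(2\gamma)$. Then Part~1 fails for every $k$, and Part~3 fails for large $T$, even with $T$ in the denominator. If moreover $q=3/4$ and $\tau$ is large, then~\eqref{eq:eb} holds with $\mu=\eta^2/(\gamma^2\Delta)$, while $\max\{1-m,\sqrt{p_i}\}<q$. So the linear rate fails too.

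Finally, \eqref{eq:original} allows $\gamma L\to1$ as $b\to\infty$. Hence \textbf{the value $\lambda=1-1/\eta$ cannot be replaced by $1-\theta/\eta$ for any fixed $\theta<1$}, even for the original parameters.

\section{Conclusion}

The convergence of SMART comes down to comparing two numbers. In the $L^2$ norm over time and randomness, each unit of squared steplength lowers the objective by $(1-\gamma\oL)/(2\gamma)$ and costs at most $\sigma$ in gradient error. When the first number is the larger, the proximal gaps are summable, and both the rates and the almost sure statements follow.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Notation.}
Finitely many iterations have only finitely many outcomes, so all expectations at a finite time are finite. Write $F_k=F(w^k,x^k)$ and $\chi_k=\mathbf 1_{\{j_k=2\}}$.
\begin{itemize}
\item \textbf{Steps and Errors.} Let $d^k=x^{k+1}-x^k$, $u^k=\ox^{k+1}-x^k$, and $e^k=\chi_k(v^k-g^k)$.
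\item \textbf{The Norm.} For a random sequence $a=(a^k)$, let $\|a\|_T=\bigl(\sum_{k=0}^T\EE\|a^k\|^2\bigr)^{1/2}$. This is an $L^2$ norm, so the triangle and Cauchy--Schwarz inequalities apply.
\item \textbf{The Gaps.} Define the $\cF_k$-measurable variables
\[
P_k=F_k-F(\ow^{k+1},x^k),\qquad Q_k=r_2(x^k)-r_2(\ox^{k+1})-\dotp{g^k,u^k}-\frac1{2\gamma}\|u^k\|^2 .
\]
\end{itemize}
Applying~\eqref{eq:prox} to $\ow^{k+1}$ and $\ox^{k+1}$ with $z=a$ gives
\begin{equation}\label{eq:gaps}
P_k\ge\frac1{2\tau}\|\ow^{k+1}-w^k\|^2,\qquad Q_k\ge\frac{\eta-1}{2\gamma}\|u^k\|^2,\qquad\text{and so}\qquad qP_k+q'Q_k\ge Y_k .
\end{equation}
If $r_2$ is convex, the problem defining $\ox^{k+1}$ is $(\eta/\gamma)$-strongly convex. This adds $\frac\eta{2\gamma}\|u^k\|^2$ to the bound on $Q_k$, so the last inequality holds with $\lambda=1$.

\paragraph{Two Lemmas.}
We prove both after deducing the theorem from them.

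\begin{lemma}[Descent]\label{lem:descent}
For every $k\in\NN$,
\[
F_{k+1}\le F_k-(1-\chi_k)P_k-\chi_kQ_k-\frac{1-\gamma\oL}{2\gamma}\|d^k\|^2+\dotp{e^k,u^k-d^k}.
\]
\end{lemma}

\begin{lemma}[Errors Are Bounded by Steps]\label{lem:error}
For all $k,T\in\NN$, we have $\EE[e^k\mid\cF_k]=0$ and $\|e\|_T\le\sigma\|d\|_T$.
\end{lemma}

\paragraph{Parts 1 and 3.}
Since $u^k$ is $\cF_k$-measurable, $\EE\dotp{e^k,u^k}=0$. Since $j_k$ is independent of $\cF_k$, Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:onestep}
\EE[F_{k+1}]\le\EE[F_k]-\EE[qP_k+q'Q_k]-\frac{1-\gamma\oL}{2\gamma}\EE\|d^k\|^2-\EE\dotp{e^k,d^k}.
\end{equation}
Sum over $k\le T$. The last terms contribute at most $\|e\|_T\|d\|_T\le\sigma\|d\|_T^2$, so
\begin{equation}\label{eq:key}
\EE[F_{T+1}]+\sum_{k=0}^T\EE[qP_k+q'Q_k]+\frac{1-\gamma(\oL+2\sigma)}{2\gamma}\|d\|_T^2\le F_0 .
\end{equation}
With~\eqref{eq:gaps}, this is the inequality in Part~1. Using $F_{T+1}\ge F^\ast$ and dividing by $T+1$ gives Part~3.

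Now let $T\to\infty$. By \eqref{eq:key}, \eqref{eq:gaps}, and Lemma~\ref{lem:error}, the nonnegative series
\[
\sum_{k=0}^\infty\bigl(P_k+Q_k+\|u^k\|^2+\|d^k\|^2+\|e^k\|^2\bigr)
\]
has finite expectation, so it converges on an event $\widetilde\Omega$ of probability one. On $\widetilde\Omega$, the numbers $s_k=\|e^k\|\,\|u^k-d^k\|$ are summable. By Lemma~\ref{lem:descent}, the sequence $F_k+\sum_{t\ge k}s_t$ is nonincreasing. It is bounded below by $F^\ast$, so $F_k$ converges.

\paragraph{Part 2.}
Fix an outcome in $\widetilde\Omega$. Then $P_k$, $Q_k$, $u^k$, and $\ow^{k+1}-w^k$ all tend to zero. By the definition of the gaps,
\[
F(\ow^{k+1},\ox^{k+1})-F_k=-P_k-Q_k-\dotp{g^k,u^k}-\frac{\|u^k\|^2}{2\gamma}+\frac1n\sum_{i=1}^n\ow_i^{k+1}\bigl[f_i(x^k+u^k)-f_i(x^k)\bigr].
\]
If the iterates are bounded, every term on the right tends to zero. This proves the claim about objective values.

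For stationarity, write $z=(w,x)$ and $F=G+r$, where $G(z)=n^{-1}\sum_iw_if_i(x)$ is $C^1$ and $r(z)=r_1(w)+r_2(x)$. Put $N(z)=\frac1{2\tau}\|w\|^2+\frac\eta{2\gamma}\|x\|^2$. Adding~\eqref{eq:prox} for the two blocks of $\oz^{k+1}=(\ow^{k+1},\ox^{k+1})$ gives
\[
r(\oz^{k+1})\le r(z)+\dotp{\nabla G(z^k),z-\oz^{k+1}}+N(z-z^k)\qquad\text{for all }z.
\]
If $\oz^{k+1}\to\hat z$ along a subsequence, then $z^k\to\hat z$ along it as well. Lower semicontinuity yields
\[
r(\hat z)\le r(z)+\dotp{\nabla G(\hat z),z-\hat z}+N(z-\hat z)\qquad\text{for all }z.
\]
Hence $F(\hat z)$ is finite and $F(z)\ge F(\hat z)+o(\|z-\hat z\|)$, so $\hat z$ is stationary.\qed

\paragraph{Proofs of the Lemmas.}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
If $j_k=1$, then $d^k=e^k=0$ and $F_{k+1}=F_k-P_k$. If $j_k=2$, then $\oL$-smoothness in $x$, and~\eqref{eq:prox} for $x^{k+1}$ with $z=\ox^{k+1}$, give
\begin{align*}
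F_{k+1}-F_k&\le r_2(x^{k+1})-r_2(x^k)+\dotp{g^k,d^k}+\frac{\oL}2\|d^k\|^2,\\
r_2(x^{k+1})&\le r_2(\ox^{k+1})+\dotp{g^k+e^k,u^k-d^k}+\frac1{2\gamma}\bigl(\|u^k\|^2-\|d^k\|^2\bigr).
\end{align*}
Their sum is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Let $\xi_i^k=w_i^k\nabla f_i(x^k)-y_i^k$. Given $\cF_k$, the vector
\[
v^k-g^k=\frac1b\sum_{i\in I_k}\xi_i^k-\frac1n\sum_{i=1}^n\xi_i^k
\]
is a centered average of $b$ independent samples, and it is independent of $j_k$. Therefore
\begin{equation}\label{eq:variance}
\EE[e^k\mid\cF_k]=0\qquad\text{and}\qquad\EE\|e^k\|^2\le\frac{q'}{bn}\sum_{i=1}^n\EE\|\xi_i^k\|^2 .
\end{equation}
The update rules give $\xi_i^0=0$ and
\[
\xi_i^{k+1}=\mathbf 1_{\{j_k=2,\ i\notin D_k\}}\,\xi_i^k+w_i^k\bigl(\nabla f_i(x^{k+1})-\nabla f_i(x^k)\bigr),
\]
where both sides vanish if $j_k=1$. The indicator has mean $p_i$ and is independent of $\xi_i^k$, and the last term has length at most $LB_i\|d^k\|$. By $\xi_i^0=0$ and the triangle inequality,
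\begin{equation}\label{eq:triangle}
\|\xi_i\|_T\le\bigl\|(\xi_i^{k+1})_k\bigr\|_T\le\sqrt{p_i}\,\|\xi_i\|_T+LB_i\|d\|_T .
\end{equation}
This step needs no independence between $D_k$ and $I_k$. Thus $\|\xi_i\|_T\le LB_i\|d\|_T/(1-\sqrt{p_i})$, and summing~\eqref{eq:variance} over $k\le T$ gives $\|e\|_T^2\le\sigma^2\|d\|_T^2$.
\end{proof}

\begin{remark}
The term $\|d\|_T^2$ in~\eqref{eq:key} can be used to improve $\lambda$. For $j_k=2$, add~\eqref{eq:prox} for $\ox^{k+1}$ with $z=x^{k+1}$ to the second inequality in the proof of Lemma~\ref{lem:descent}. The result is $(\eta-1)(\chi_k\|u^k\|^2-\|d^k\|^2)\le2\gamma\dotp{e^k,u^k-d^k}$, which is trivial for $j_k=1$. By Lemma~\ref{lem:error}, $q'(\eta-1)\|u\|_T^2\le(\eta-1+2\gamma\sigma)\|d\|_T^2$. Hence Parts~1 and~3 also hold with
\[
\lambda=\frac{1-\gamma\oL/\eta}{1+2\gamma\sigma/(\eta-1)} .
\]
The numerator is the upper limit found in Section~\ref{sec:example}, and the quotient tends to $1$ as $\gamma\to0$.
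\end{remark}

\subsection{Proof of Corollary~\ref{cor:complexity}}\label{app:cor}

In both cases $b\le n$ and $p_i\le e^{-b/n}$, so $1-\sqrt{p_i}\ge b/(4n)$ and $\sigma\le4LBn/b^{3/2}\le4LB$. Thus $\gamma(\oL+2\sigma)\le9/10$. Also $q'\ge1/4$, so $Y_k\ge\gamma(R_x^k+R_w^k)/32$. By Part~3, it suffices to take $T+1\ge320LB(F_0-F^\ast)/\varepsilon$. Initialization costs $n$ gradients. Since $q\le b/n$, an iteration costs at most $qn+b\le2b$ gradients in expectation.\qed

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Keep the notation of Appendix~\ref{app:main}, but weight the norm:
\[
\|a\|_T^2=\sum_{k=0}^T\delta^{-k}\,\EE\|a^k\|^2 .
\]
Inequalities \eqref{eq:gaps}, \eqref{eq:onestep}, and \eqref{eq:variance} involve neither the norm nor the stepsize condition, so they still hold. Shifting the index now produces a factor $\sqrt\delta$, and~\eqref{eq:triangle} becomes
\[
\sqrt\delta\,\|\xi_i\|_T\le\bigl\|(\xi_i^{k+1})_k\bigr\|_T\le\sqrt{p_i}\,\|\xi_i\|_T+LB_i\|d\|_T .
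\]
With~\eqref{eq:variance}, this gives $\|e\|_T\le\sigma_\delta\|d\|_T$.

Let $\Delta_k=\EE[F_k]-F^\ast\ge0$. By \eqref{eq:gaps} and \eqref{eq:eb}, $\EE[qP_k+q'Q_k]\ge m\Delta_k\ge(1-\delta)\Delta_k$. So~\eqref{eq:onestep} implies
\[
\Delta_{k+1}\le\delta\Delta_k-\frac{1-\gamma\oL}{2\gamma}\EE\|d^k\|^2-\EE\dotp{e^k,d^k}.
\]
Multiply by $\delta^{-k}$, sum over $k\le T$, and apply the Cauchy--Schwarz inequality:
\[
\delta^{-T}\Delta_{T+1}\le\delta\Delta_0-\frac{1-\gamma(\oL+2\sigma_\delta)}{2\gamma}\|d\|_T^2\le\delta\Delta_0 .
\]
Hence $\Delta_{T+1}\le\delta^{T+1}\Delta_0$ for every $T\in\NN$.\qed

\end{document}
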